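# Asymptotically Optimal Online Release of Markov Streams with Sequence Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that reports continuously must protect a whole trajectory while seeing one symbol at a time. Jiang, Li and Tandon proposed Sequence Information Privacy (SIP) for this task and gave a closed-form mechanism for the problem of a single time step. In this paper, we optimize over all online mechanisms for the entire stream. For every finite, stationary, irreducible and aperiodic Markov source and every distortion measure, the largest saving in total distortion under pure $\epsilon$-SIP is
$$\sigma\,\kappa(\epsilon)\sqrt T+O\big(\sinh(\epsilon)\,T^{1/4}\log T\big).$$
Here $\kappa$ is an explicit universal function, and $\sigma$ depends only on the source and the distortion. Every division of the budget among time steps saves only $O(\epsilon)$. We also prove that a SIP budget $\epsilon$ is asymptotically worth exactly $\kappa(\epsilon)^2/2$ nats of mutual information, whenever the saving under the latter constraint diverges. This covers growing budgets and sources with $\sigma=0$. Both results extend to batched release.

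## I. Introduction

Location services, wearables and smart meters publish data as it is produced. Successive values are correlated, so one report can disclose much more than the value it describes. Local Differential Privacy (LDP) can protect the whole stream, but its definition makes no use of the data distribution. Mutual Information Privacy (MIP) uses the distribution, but controls leakage only on average.

Sequence Information Privacy [1], which builds on Local Information Privacy [2], bounds the posterior-to-prior ratio of every trajectory. Jiang, Li and Tandon enforce it by splitting the budget over time and minimizing the distortion of each step separately. Their main result [1, Theorem 4] offers Conditional Randomized Response (CRR) as the solution of that one-step problem. It does not determine what is possible under the SIP constraint itself. We answer this question to first order for Markov sources.

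The paper makes three contributions.

- We find the optimal tradeoff under a single pure SIP budget, with its exact leading constant and a non-asymptotic error bound (Theorem 1). The converse covers all online mechanisms. When $\sigma>0$, our mechanism beats every per-step design by a factor of order at least $\sqrt T$.
- We compute $\sigma$ for two families of correlated sources (Theorem 2). For these, the mechanism is in closed form and, like CRR, takes time linear in the alphabet size per release.
- We determine the exchange rate between SIP and MIP for arbitrary scalings of the budget with the horizon (Theorem 3).

## II. System and Threat Model

### A. System Setup

The stream $X_1^T$ is a stationary, irreducible and aperiodic Markov chain on a finite set $\mathcal X$. It has transition matrix $K$, stationary law $\mu$ and path law $P$.

An *online mechanism* draws $Y_k$ from a finite set $\mathcal Y$ using a kernel $W_k(y_k\mid x_1^k,y_1^{k-1})$. Equivalently, for each $k$, the law of $Y_1^k$ given $x_1^T$ depends only on $x_1^k$. Mixing mechanisms and post-processing each symbol preserve this property.

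The distortion $d:\mathcal X\times\mathcal Y\to\mathbb R$ is arbitrary, so it includes the query distances of [1].

Logarithms are natural. The letter $C$ denotes constants that may change from line to line. They depend only on $K$, $d$ and, where present, the output marginal $\nu$ introduced below. Write $\|h\|^2=\mu(h^2)$, and call $h$ *centered* if $\mu(h)=0$. There is $\vartheta<1$ such that, for centered $h$,
$$\|K^nh\|_\infty\le C\vartheta^n\|h\|,\qquad n\ge0. \tag{1}$$

### B. Adversary Model

As in [1], the adversary knows $P$ and the mechanism, observes all releases, and updates by Bayes' rule. The internal state of the mechanism is hidden.

## III. Privacy Definition and Comparison with Existing Results

### A. Sequence Information Privacy

For sequences $x,y$ of positive marginal probability, the *lift* is
$$L(x,y)=\frac{\Pr(X_1^T=x\mid Y_1^T=y)}{P(x)}=\frac{\Pr(Y_1^T=y\mid X_1^T=x)}{\Pr(Y_1^T=y)}.$$

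**Definition 1** ([1]). A mechanism is $\epsilon$-SIP if $e^{-\epsilon}\le L(x,y)\le e^\epsilon$ for all such $x,y$.

No failure probability is allowed anywhere in this paper.

### B. Comparison with Existing Results

**Per-step design:** The method of [1] requires
$$\left|\log\frac{W_k(y_k\mid x_1^k,y_1^{k-1})}{\Pr(y_k\mid y_1^{k-1})}\right|\le\epsilon_k,\qquad \sum_k\epsilon_k\le\epsilon, \tag{2}$$
which implies $\epsilon$-SIP. The advanced composition theorem of [1] permits larger steps, at the price of a failure probability.

Given the current belief $\beta$, CRR keeps the true symbol with probability $1-e^{-\epsilon_k}$ and otherwise samples from $\beta$ [1, Algorithm 1]. Its ratio in (2) at $y_k=x_k=x$ is $(1-(1-\beta(x))e^{-\epsilon_k})/\beta(x)$. Hence, for $\epsilon_k>0$, it satisfies (2) only when every positive $\beta(x)$ is at least $1/(1+e^{\epsilon_k})$. Our results need no such restriction.

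In a related model, [3] compares per-step design numerically with an exponentially large global linear program, for horizons up to five.

**Local Differential Privacy:** Bun, Nelson and Stemmer [4] truncated composed randomized response to obtain pure privacy at the square-root rate. Ohrimenko, Wirth and Wu [5] made this construction online for binary data, obtaining a per-symbol advantage $\Omega(\epsilon/\sqrt T)$ for $\epsilon\le1$. This is the closest earlier mechanism, and the order $\sqrt T$ in that setting is theirs. It relies on input symmetry, does not use correlation, and does not identify the optimal constant.

Two-level densities with a Gaussian threshold, which underlie our function $\kappa$, appear in offline mean estimation [6]. Benvenuti and Hale [7] privatize Markov trajectories online under differential privacy, with high-probability error bounds.

**Information-theoretic approaches:** Online distortion minimization under MIP is the nonanticipative rate-distortion problem [8]. Numerical methods for it and for related privacy problems appear in [9], [10]. Theorem 3 transfers its value to worst-case privacy.

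**Martingale variation:** Mertens and Zamir [11] showed that the maximal $L^1$ variation of an $n$-step martingale in $[0,1]$ started at $p$ is asymptotic to $\psi(p)\sqrt n$, with $\psi$ defined below. De Meyer [12] derived this by duality and the central limit theorem. Our step sizes and our converse adapt those ideas. The additional difficulty is that a lift must be normalized in both $x$ and $y$, while the source has memory and the output law must also be optimized.

## IV. Utility-Privacy Tradeoff for Instantaneous Release

### A. Problem Formulation

Put
$$\bar d(y)=\sum_x\mu(x)d(x,y),\qquad d_0=\min_y\bar d(y),\qquad \mathcal A=\{y:\bar d(y)=d_0\},$$
and define the centered functions $f_y=\bar d(y)-d(\cdot,y)$. The *gain* of a mechanism is its saving over the best release that ignores the data:
$$Td_0-E\sum_kd(X_k,Y_k)=E\sum_kf_{Y_k}(X_k)-E\sum_k\big(\bar d(Y_k)-d_0\big). \tag{3}$$
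Let $G_T(\epsilon)$ be the largest gain of an online $\epsilon$-SIP mechanism.

CRR also preserves the marginal law of the data, so we treat prescribed marginals as well. Under the requirement $Y_k\sim\nu$ for all $k$, gain is measured against independent sampling from $\nu$ and equals $E\sum_kf_{Y_k}(X_k)$. Denote its maximum under $\epsilon$-SIP by $G_T^\nu(\epsilon)$.

**Privacy factor:** With $\Phi$ the standard normal distribution function, set
$$\psi(p)=\Phi'(\Phi^{-1}(p)),\qquad \kappa(\epsilon)=(e^\epsilon-e^{-\epsilon})\,\psi\!\left(\frac1{1+e^\epsilon}\right).$$
Then $\kappa(\epsilon)\sim\epsilon\sqrt{2/\pi}$ as $\epsilon\to0$, and $\kappa(\epsilon)\sim\sqrt{2\epsilon}$ as $\epsilon\to\infty$.

**Source factor:** A *plan* is a finite-valued process $Z_1^T$ together with outputs $Y_k$, each a function of $Z_k$. It defines random centered functions on $\mathcal X$,
$$V_j=E\Big[\sum_{k=j}^TK^{k-j}f_{Y_k}\,\Big|\,Z_1^j\Big],\qquad \eta_j=V_j-E[V_j\mid Z_1^{j-1}], \tag{4}$$
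and a number $v(Z)=\sum_jE\|\eta_j\|^2$. By (1), $\|V_j\|_\infty,\|\eta_j\|_\infty\le C$. The function $V_j$ measures how much a change of belief about $X_j$ helps the present and future outputs.

A plan is *admissible* if all $Y_k\in\mathcal A$ or, in the prescribed-marginal problem, if all $Y_k\sim\nu$. Let $v_T$ be the supremum of $v(Z)$ over admissible plans of length $T$.

**Lemma 1.** *The limit $\sigma^2=\lim_T v_T/T$ exists, and*
$$\sigma^2T-C\le v_T\le\sigma^2T.$$
*It is positive if and only if the functions $f_y$, $y\in\mathcal A$, are not all equal. The same holds for prescribed marginals, with limit $\sigma_\nu^2$ and the support of $\nu$ in place of $\mathcal A$.*

In particular, if $d$ is a metric on $\mathcal X=\mathcal Y$ and $|\mathcal X|\ge2$, then $\sigma_\mu>0$ for every source.

### B. Lift-Tracking Mechanism

The mechanism stores the lift of the realized trajectory and steers it inside an interval $[a,b]$, where $0<a<1<b$. For SIP we take $[a,b]=[e^{-\epsilon},e^\epsilon]$. In the prescribed-marginal problem, read $\sigma_\nu$ for $\sigma$.

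Choose a block length $n$ and an admissible plan of length $n$ with $v\ge\sigma^2n-C$. Concatenate $m=\lfloor T/n\rfloor$ independent copies, and fill the remaining steps with independent admissible symbols. Let $q_k(z)$ be the conditional law of $Z_k$ given the past in this plan. Write $\eta_k^z$ for the function (4) when $Z_k=z$.

**Algorithm 1: Lift tracking**

1. Set $L_0=1$.
2. For each block $i=1,\dots,m$, put $t=(i-1)n$ and choose a step size $\alpha_i\ge0$ as a function of $L_t$.
3. For $k=t+1,\dots,t+n$, compute
$$h_k(z)=\eta_k^z(x_k)-(K^{k-t-1}\eta_k^z)(x_{t+1}).$$
Draw $Z_k=z$ with probability
$$q_k(z)\,\frac{L_{k-1}+\alpha_ih_k(z)}{L_{k-1}}. \tag{5}$$
Release the corresponding $Y_k$, and set $L_k=L_{k-1}+\alpha_ih_k(Z_k)$.
4. After time $mn$, draw from $q_k$ and leave the lift unchanged.

To specify the step sizes, let $C_1$ bound all $|h_k|$, and let $s_+=\sigma^2n+O(1)$ be the variance bound of Lemma 4 in Appendix C. Take
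$$n=\left\lceil \frac{T^{1/4}}{\sqrt{\log T}}\right\rceil,\qquad r_*=2+\left\lceil\frac{8C_1^2n^2\log T}{s_+}\right\rceil .$$
With $p=(L_t-a)/(b-a)$ and $r=m-i+1$, set
$$\alpha_i=\begin{cases}\dfrac{(b-a)\psi(p)}{\sqrt{s_+r}}&\text{if }\min(p,1-p)\ge1/T\text{ and }r\ge r_*,\\[2mm]0&\text{otherwise.}\end{cases} \tag{6}$$
If $\sigma=0$, or if $T$ is below a constant, take all $\alpha_i=0$.

**Theorem 1.** *For all $T\ge2$ and $\epsilon>0$,*
$$\big|G_T(\epsilon)-\sigma\kappa(\epsilon)\sqrt T\big|\le C\sinh(\epsilon)\,T^{1/4}\log T.$$
*The same bound holds for $G_T^\nu(\epsilon)$ with $\sigma_\nu$ in place of $\sigma$. In both problems, Algorithm 1 with step sizes (6) is $\epsilon$-SIP and attains the lower bound.*

The proof is in Appendix C. Three features explain the result.

- The increment $h_k$ is centered twice. Centering in $z$ makes (5) a probability law. Centering in the data makes the output law exactly that of the plan.
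- Consequently the scalar $L_k$ is the true lift, and no belief state has to be maintained.
- Positive and negative increments cancel in $L_k$, whereas (2) pays for all of them.

### C. Dependence on the Data Correlation

**Theorem 2.** *(a) Suppose $K(x,x')=\rho\mathbf 1\{x=x'\}+(1-\rho)\mu(x')$ with $0\le\rho<1$. With $\bar f=\sum_y\nu(y)f_y$,*
$$\sigma_\nu^2=\frac{\sum_y\nu(y)\|f_y-\bar f\|^2}{1-\rho^2},\qquad \sigma=\max_{\nu:\,\nu(\mathcal A)=1}\sigma_\nu .$$

*(b) Suppose $\mathcal X=\mathcal Y$ is a finite abelian group and $K$ is a random walk, so that $K\chi=\lambda_\chi\chi$ for each character $\chi$. If $d(x,y)=\sum_\chi c_\chi\chi(x-y)$, then*
$$\sigma^2=\sigma_\mu^2=\sum_{\chi\ne1}\frac{|c_\chi|^2}{1-|\lambda_\chi|^2}.$$

*In both cases Algorithm 1 can use a stationary Markov plan $Z=Y$. Its transition matrix is $\rho\mathbf 1\{y=y'\}+(1-\rho)\nu(y')$ in (a), with the prescribed or maximizing $\nu$, and $K$ in (b).*

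For these plans, $h_k(z)$ is obtained from tables of size $O(n|\mathcal X||\mathcal Y|)$. Each release then takes $O(|\mathcal Y|)$ operations.

**Example 1.** Let $X_k\in\{-1,1\}$ flip with probability $\phi\in(0,1)$, which is the correlation model of [1, Example 1]. For fixed $\epsilon$, the least expected number of errors of an online $\epsilon$-SIP mechanism is
$$\frac T2-\frac{\kappa(\epsilon)}{4\sqrt{\phi(1-\phi)}}\sqrt T+O(T^{1/4}\log T).$$
With $\rho=1-2\phi$, the mechanism uses $h_{t+1}=0$ and, later in the block,
$$h_k(y)=\frac{1-\rho^{2(t+n-k+1)}}{2(1-\rho^2)}\,(y-\rho y_{k-1})\,(x_k-\rho^{k-t-1}x_{t+1}).$$
Correlation therefore multiplies the optimal gain by $(1-\rho^2)^{-1/2}$ in the limit.

## V. Utility-Privacy Tradeoff for General Budgets and Batches

### A. The Exchange Rate between SIP and MIP

Theorem 1 does not give the leading term when $\sigma=0$ or when $\epsilon$ grows quickly with $T$. The next theorem includes these regimes.

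Let $M_T(J)$ be the largest gain (3) of an online mechanism with $I(X_1^T;Y_1^T)\le J$. Put
$$\iota(\epsilon)=\kappa(\epsilon)^2/2.$$

**Theorem 3.** *Fix the source and the distortion. Along every sequence of pairs $(T,\epsilon)$ for which $M_T(\iota(\epsilon))\to\infty$,*
$$\frac{G_T(\epsilon)}{M_T(\iota(\epsilon))}\longrightarrow1 .$$

The function $\iota$ is the same for all sources and distortions. It is asymptotic to $\epsilon^2/\pi$ at zero and to $\epsilon$ at infinity, and $\iota(1)\approx0.30$.

Call the problem *nontrivial* if $\gamma_1=d_0-E\min_yd(X_1,y)>0$. Otherwise no mechanism has positive gain. Releasing the best output on an initial segment shows that, in a nontrivial problem,
$$M_T(J)\ge\gamma_1\big\lfloor\min\{T,J/\log|\mathcal X|\}\big\rfloor. \tag{7}$$
So Theorem 3 applies to every nontrivial problem when $T,\epsilon\to\infty$ at any relative speed. It also applies to fixed $\epsilon$ when $\sigma>0$.

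Some such hypothesis is necessary. If $|\mathcal A|=1$ and $\epsilon$ is a small constant, no permitted posterior changes the best output. Then $G_T(\epsilon)=0$, while $M_T(\iota(\epsilon))>0$ in a nontrivial problem.

### B. Batched Release

Consecutive batches of a fixed length form a stationary, irreducible and aperiodic Markov chain on the words of positive probability. Batched release is online release for this chain. Theorems 1 and 3 therefore apply to every batch distortion, with $T$ the number of batches. For this setting, [1] gives a numerical method for a restricted problem.

## VI. Comparison with Per-Step and LDP Mechanisms

**Proposition 1.** *Every mechanism satisfying (2) has gain at most $C\epsilon$, with or without prescribed marginals. If $|\mathcal A|=1$, there is $\epsilon_0>0$, independent of $T$, such that its gain (3) is at most zero whenever all $\epsilon_k\le\epsilon_0$.*

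Thus even exact solutions of the one-step problems lose a factor of order at least $\sqrt T$ when $\sigma>0$ and $\epsilon$ is fixed. In a nontrivial problem with $|\mathcal A|=1$, splitting the budget $\epsilon_0T$ evenly gains nothing. By Theorem 3 and (7), the optimum for the same total budget is of order $T$.

**Corollary 1.** *The largest gain of an online mechanism that is $\epsilon$-LDP for the whole sequence is*
$$\sigma\kappa_{\rm LDP}(\epsilon)\sqrt T+O\big((e^\epsilon-1)T^{1/4}\log T\big),\qquad \kappa_{\rm LDP}(\epsilon)=\max_{0<p<1}\frac{(e^\epsilon-1)\psi(p)}{1+(e^\epsilon-1)p}.$$

When $\sigma>0$, the limiting ratio of the optimal SIP and LDP gains is therefore $\kappa/\kappa_{\rm LDP}$, whatever the correlation. This ratio tends to $2$ as $\epsilon\to0$.

## VII. Conclusion and Future Work

We have determined the first-order utility of online release under a sequence-level SIP constraint for Markov sources. The global problem does not reduce to the one-step problems, and its solution can be better by an unbounded factor.

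Several questions remain. We do not know the true second-order term, or the exact value of the bounded gain when $\sigma=0$ and $\epsilon$ is fixed. Outside the families of Theorem 2, we prove that a suitable plan exists but give no efficient way to find it. Non-Markov sources are not covered.

## Appendix A: Proof of Lemma 1

Concatenate two independent admissible plans. The second adds only a deterministic function to each $V_j$ of the first, so all $\eta_j$ are unchanged. Hence $v_{m+n}\ge v_m+v_n$.

Now take an admissible plan of length $m+n$. Truncating it at time $m$ changes $\eta_j$, for $j\le m$, by at most $C\vartheta^{m-j}$. The first $m$ terms of $v(Z)$ therefore sum to at most $v_m+C$. The plan $Z'_1=Z_1^{m+1}$, $Z'_j=Z_{m+j}$ for $j\ge2$ is admissible and has $\eta'_j=\eta_{m+j}$ for $j\ge2$. So the remaining terms sum to at most $v_n+C$.

Thus $v_{m+n}\le v_m+v_n+C$. Fekete's lemma gives
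$$\lim_Tv_T/T=\sup_Tv_T/T=\inf_T(v_T+C)/T.$$
If the relevant $f_y$ coincide, all $\eta_j$ vanish. Otherwise $\sigma^2\ge v_1>0$. ∎

We also need a bound for arbitrary plans in the unconstrained problem. Let $N=\#\{k:Y_k\notin\mathcal A\}$. Keep $Z$, and replace every output outside $\mathcal A$ by a fixed element of $\mathcal A$. By (1), the new functions satisfy
$$E\|\eta_j-\eta_j'\|\le C\sum_{k\ge j}\vartheta^{k-j}\Pr(Y_k\notin\mathcal A).$$
All these functions are bounded, so summing over $j$ gives
$$v(Z)\le\sigma^2T+C\,EN. \tag{8}$$
Finally, the term subtracted in (3) is at least $\Delta\,EN$ for a constant $\Delta>0$.

## Appendix B: Two Auxiliary Lemmas

Consider an online mechanism with outputs $Z_k$ that determine $Y_k$. Regard its output law $Q$ as a plan. Write $\tilde E$ for expectation under the product law $P\otimes Q$, and put
$$L_k=\frac{\Pr(z_1^k\mid x_1^k)}{Q(z_1^k)},\qquad L_0=1,\qquad S=\sum_j\eta_j(X_j).$$

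**Lemma 2.** *We have $\tilde ES^2=v(Z)$ and*
$$E\sum_kf_{Y_k}(X_k)=\sum_j\tilde E[(L_j-L_{j-1})\eta_j(X_j)]=\tilde E[L_TS].$$

*Proof.* Under $P\otimes Q$, both $L_j-L_{j-1}$ and $\eta_j(X_j)$ are martingale differences for the filtration generated by $(X_1^T,Z_1^j)$. For the former, this holds because the mechanism's kernel sums to one. Orthogonality gives the formula for $\tilde ES^2$ and the last equality.

Since $\tilde Ef_{Y_k}(X_k)=0$, the Markov property gives
$$Ef_{Y_k}(X_k)=\tilde E[L_kf_{Y_k}(X_k)]=\sum_{j\le k}\tilde E\big[(L_j-L_{j-1})(K^{k-j}f_{Y_k})(X_j)\big].$$
Sum over $k$ and condition on $(X_1^T,Z_1^j)$ to obtain $\sum_j\tilde E[(L_j-L_{j-1})V_j(X_j)]$. The predictable part of $V_j$ contributes zero. ∎

The next lemma uses Gordin's martingale decomposition [13] and Lindeberg's replacement method for martingales, as in [14]. Let $\zeta$ be standard normal.

**Lemma 3.** *Let $u_1,\dots,u_T$ be deterministic centered functions bounded by $C$. Put $U=\sum_ju_j(X_j)$, $w=EU^2$ and $B=\sum_j\|u_j\|^2$. Then*
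$$\log Ee^{\lambda U}\le\lambda^2w/2+C\lambda^3B\qquad(0<\lambda\le1), \tag{9}$$
*and, for $T\ge2$ and all real $c$,*
$$E(U-c)_+\le E(\sqrt w\,\zeta-c)_++C(T\log T)^{1/4}. \tag{10}$$

*Proof.* Let $g_j=\sum_{i\ge j}K^{i-j}u_i$. By (1) and Young's convolution inequality, $\|g_j\|_\infty\le C$ and $\sum_j\|g_j\|_\infty^2\le CB$. The martingale differences
$$D_1=g_1(X_1),\qquad D_j=g_j(X_j)-Kg_j(X_{j-1})\quad(j\ge2)$$
sum to $U$. Hence $w\le CB$, and Hoeffding's lemma gives $\log Ee^{\lambda U}\le C\lambda^2B$ for all real $\lambda$.

Let $\omega_j$ be the conditional variance of $D_j$, and let $A_j=\sum_{i\le j}\omega_i$. Here $\omega_1$ is constant. For $j\ge2$, $\omega_j$ is a function of $X_{j-1}$ bounded by $\|g_j\|_\infty^2$. Applying the Hoeffding bound to the centered versions of these functions gives
$$\log Ee^{\lambda(A_T-w)}\le C\lambda^2B\qquad(\lambda\in\mathbb R). \tag{11}$$

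*Proof of (9).* Put $\lambda'=\lambda(1+\lambda)\le2$. As the $D_j$ are bounded,
$$E\exp\{\lambda'U-\tfrac12\lambda'^2(1+C\lambda')A_T\}\le1.$$
Set $\gamma=\lambda'^2(1+C\lambda')/(2(1+\lambda))=\lambda^2/2+O(\lambda^3)$. Apply Hölder's inequality to $e^{\lambda U-\gamma A_T}\cdot e^{\gamma A_T}$ with exponents $1+\lambda$ and $1+1/\lambda$. Together with (11), this gives
$$\log Ee^{\lambda U}\le\gamma w+C(1+1/\lambda)\gamma^2B,$$
which implies (9).

*Proof of (10).* By (11), there is $R=C\sqrt{T\log T}$ with $\Pr(A_T>w+R)\le1/T$. Define
$$j_*=\max\{j\le T:A_j\le w+R\},\qquad \tau_j=w+R+1-A_j,\qquad U_j=\sum_{i\le j}D_i.$$
The event $\{j\le j_*\}$ and the value $\tau_j$ are known at time $j-1$. On this event $\tau_j\ge1$.

The function $F(x,\tau)=E(x+\sqrt\tau\zeta-c)_+$ satisfies $|\partial_x^3F|\le1/\tau$ and $F(x,\tau+\omega)=EF(x+\sqrt\omega\zeta,\tau)$. The variables $D_j$ and $\sqrt{\omega_j}\zeta$ have the same first two conditional moments, and their third absolute moments are at most $C\omega_j$. Taylor's theorem therefore gives, on $\{j\le j_*\}$,
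$$E[F(U_j,\tau_j)\mid X_1^{j-1}]-F(U_{j-1},\tau_{j-1})\le C\frac{\omega_j}{\tau_j}\le C\log\frac{\tau_{j-1}}{\tau_j}.$$
Summing and using Jensen's inequality,
$$E(U_{j_*}-c)_+\le F(0,\tau_0)+C\log\tau_0\le F(0,w)+\sqrt{R+1}+C\log T.$$
Finally, $E|U-U_{j_*}|\le CT\Pr(j_*<T)\le C$. ∎

## Appendix C: Proof of Theorem 1

We prove the result for a general constraint $a\le L\le b$, with error $C(b-a)T^{1/4}\log T$. Put
$$p_0=\frac{1-a}{b-a},\qquad \kappa=(b-a)\psi(p_0).$$
For SIP, $p_0=1/(1+e^\epsilon)$ and $\kappa=\kappa(\epsilon)$.

The variable $\ell=a+(b-a)\mathbf 1\{\zeta>\Phi^{-1}(1-p_0)\}$ has $E\ell=1$ and $E[\ell\zeta]=\kappa$. Jensen's inequality gives $\kappa^2\le\log E[\ell e^{\kappa\zeta}]\le\log b+\kappa^2/2$. This argument also applies to $a=0$, $b=1/p$. Thus
$$\kappa^2\le2\log b\le2(b-a),\qquad \psi(p)\le p\sqrt{2\log(1/p)}. \tag{12}$$
We also use $\psi(p)=\psi(1-p)$, $0\le\psi\le1$ and $\psi''=-1/\psi$.

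### Converse

Take any feasible mechanism, with $Z=Y$, and fix an output sequence $y$. The functions $\eta_j$ are then deterministic and centered. Let $w(y)=E_PS^2$. Since $E_PL_T=1$ and $E_PS=0$, for every $c$,
$$E_P[L_TS]=E_P[(L_T-a)(S-c)]+(1-a)c\le(b-a)\{E_P(S-c)_++p_0c\}.$$
Choose $c=\sqrt{w(y)}\,\Phi^{-1}(1-p_0)$. Then $E(\sqrt{w(y)}\zeta-c)_++p_0c=\sqrt{w(y)}\,\psi(p_0)$, so (10) gives
$$E_P[L_TS]\le\kappa\sqrt{w(y)}+C(b-a)(T\log T)^{1/4}. \tag{13}$$
Average over $y$. Lemma 2 and Jensen's inequality yield
$$E\sum_kf_{Y_k}(X_k)\le\kappa\sqrt{v(Y)}+C(b-a)(T\log T)^{1/4}.$$

With prescribed marginals, $v(Y)\le\sigma_\nu^2T$, and the converse follows. Otherwise, (3) and (8) bound the gain by
$$\sigma\kappa\sqrt T+\big(\kappa\sqrt{C\,EN}-\Delta\,EN\big)+C(b-a)(T\log T)^{1/4}.$$
The middle term is at most $C\kappa^2\le C(b-a)$.

### Achievability

Let $Q$ be the law of the concatenated plan. Let $\xi_i$ be the sum of $h_k(Z_k)$ over block $i$, and let $\mathcal G_i$ be generated by $(X_1^{in},Z_1^{in})$.

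**Lemma 4.** *Suppose the step sizes keep $L_{k-1}+\alpha_ih_k(z)$ positive. Then Algorithm 1 is an online mechanism, $Z$ has law $Q$, and its lift is $L_T$. For every fixed $z_1^T$ in the support of $Q$,*
$$E_P[L_T\mid X_1]=1. \tag{14}$$
*Moreover, there is a constant $C_2>0$ such that, with $s_\pm=\sigma^2n\pm C_2$,*
$$\tilde E[\xi_i\mid\mathcal G_{i-1}]=0,\qquad \tilde E[\xi_i^2\mid\mathcal G_{i-1}]\le s_+,\qquad \text{gain}\ge s_-\sum_i\tilde E\alpha_i. \tag{15}$$

*Proof.* Since $\sum_zq_k(z)\eta_k^z=0$, the probabilities (5) sum to one. Their product telescopes to $Q(z_1^k)L_k$.

Fix $z_1^T$. In block $i$, the Markov property gives $E_P[h_k\mid X_1^{t+1}]=0$, and $\alpha_i$ depends only on $X_1^t$. This proves (14). Consequently $Z$ has law $Q$ and lift $L_T$.

Under $P\otimes Q$, the $h_k$ are martingale differences given $X_1^T$. So $\xi_i$ has conditional mean zero, and its cross terms vanish. By (1), $h_k=\eta_k(X_k)+O(\vartheta^{k-t})$, and the law of $X_k$ given $\mathcal G_{i-1}$ is within $O(\vartheta^{k-t})$ of $\mu$. Also, $\eta_k$ is independent of the source and of earlier blocks of $Z$. Hence the block sums
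$$\sum_k\tilde E[h_k^2\mid\mathcal G_{i-1}]\qquad\text{and}\qquad\sum_k\tilde E[h_k\eta_k(X_k)\mid\mathcal G_{i-1}]$$
both equal $\sum_kE\|\eta_k\|^2+O(1)=\sigma^2n+O(1)$. The first gives the variance bound. The second gives the gain bound by Lemma 2, because the plan is admissible. ∎

If $\sigma=0$ or $T$ is bounded, zero gain suffices. Assume otherwise and use (6). For large $T$ we have $s_->0$ and $r_*\le Cn\log T\le\sqrt m$.

**Privacy.** Consider a block with $\alpha_i>0$, and put $u=\min(p,1-p)\ge1/T$. By (12), $\psi(p)\le u\sqrt{2\log T}$. For all inputs and outputs, the normalized lift $(L_k-a)/(b-a)$ therefore stays within $\theta_ru$ of $p$ during the block, where
$$\theta_r=C_1n\sqrt{\frac{2\log T}{s_+r}}\le\frac12 .$$
So $L_k\in[a,b]$ always, and Lemma 4 applies. The lift of $Y$ is an average of lifts of $Z$, so it also lies in $[a,b]$.

**Utility.** Let $e_r$ be $\tilde E\psi(p)$ at the start of the block with $r$ blocks remaining. Thus $e_m=\psi(p_0)$.

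By concavity and nonnegativity, $\psi\ge(1-\theta_r)\psi(p)$ within distance $\theta_ru$ of $p$. If $\alpha_i>0$, the block increment $\delta=\psi(p)\xi_i/\sqrt{s_+r}$ therefore satisfies
$$\psi(p+\delta)\ge\psi(p)+\psi'(p)\delta-\frac{(1+2\theta_r)\delta^2}{2\psi(p)}.$$
If $\alpha_i=0$, then $p$ does not move. Using (15), we get for $r\ge r_*$
$$e_{r-1}\ge e_r\Big(1-\frac{1+2\theta_r}{2r}\Big)\ge e_r\sqrt{\frac{r-1}r}-\frac{\theta_r}r .$$
Divide by $\sqrt{r-1}$ and telescope, using $\theta_r\le C\sqrt{n\log T/r}$:
$$\frac{e_r}{\sqrt r}\ge\frac{\psi(p_0)}{\sqrt m}-\frac{C\sqrt{n\log T}}r,\qquad r_*\le r\le m.$$
When $\min(p,1-p)<1/T$, we have $\psi(p)\le\psi(1/T)\le\sqrt{2\log T}/T$. Hence (15) gives
$$\frac{\text{gain}}{b-a}\ge\frac{s_-}{\sqrt{s_+}}\sum_{r=r_*}^m\frac{e_r-\psi(1/T)}{\sqrt r}\ge\frac{s_-}{\sqrt{s_+}}\Big(\psi(p_0)\sqrt m-C\sqrt n\log^{3/2}T\Big).$$
Now $s_-/\sqrt{s_+}=\sigma\sqrt n\,(1-O(1/n))$ and $\sqrt{mn}\ge\sqrt T-n/\sqrt T$. The last expression is thus at least
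$$\sigma\psi(p_0)\sqrt T-C\big(\sqrt T/n+n\log^{3/2}T\big).$$
Our choice of $n$ makes the error $O(T^{1/4}\log T)$. ∎

## Appendix D: Proof of Theorem 2

In both cases, the complexified space of centered functions has an orthonormal eigenbasis for $K$, with eigenvalues of modulus less than one. In (a), all eigenvalues equal $\rho$.

Subtracting a fixed centered function from all $f_y$ leaves every $\eta_j$ unchanged. In (a), subtract $\bar f$, computed for the time average $\nu$ of the plan's marginals. In (b), subtract nothing.

Fix a basis vector with eigenvalue $\lambda$. Let $F_j$ be the corresponding coordinate of the shifted $f_{Y_j}$, and let $V_j,\eta_j$ now denote coordinates as well. Put $B_j=E[V_{j+1}\mid Z_1^j]$ and $B_T=0$. Then $V_j=F_j+\lambda B_j$, and
$$\sum_jE|\eta_j|^2=\sum_jE\big(|V_j|^2-|B_{j-1}|^2\big)\le\sum_jE\big(|F_j+\lambda B_j|^2-|B_j|^2\big)\le\frac{\sum_jE|F_j|^2}{1-|\lambda|^2}.$$
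The last step maximizes over $B_j$. In (b), $F_j=-c_\chi\overline{\chi(Y_j)}$, so $|F_j|=|c_\chi|$. Summing over the basis proves the upper bounds.

For the stated Markov plans, $EF_j=0$ and $E[F_{j+1}\mid Y_1^j]=\bar\lambda F_j$. Therefore, for $j\ge2$,
$$\eta_j=\frac{1-|\lambda|^{2(T-j+1)}}{1-|\lambda|^2}\,(F_j-\bar\lambda F_{j-1}),\qquad E|F_j-\bar\lambda F_{j-1}|^2=(1-|\lambda|^2)E|F_1|^2 .$$
So these plans attain the upper bounds up to $O(1)$. ∎

## Appendix E: Proof of Theorem 3

Padding with a constant output in $\mathcal A$ shows that $G_T$ and $M_T$ are nondecreasing in $T$. Mixing with that output, and using convexity of mutual information in the channel, gives
$$M_T(cJ)\ge cM_T(J),\qquad0\le c\le1. \tag{16}$$

**Lemma 5.** *For all $T$ and $J>0$, $M_T(J)\le\sigma\sqrt{2JT}+CJ$. If $\sigma>0$, $T\to\infty$ and $J/T\to0$, then $M_T(J)\sim\sigma\sqrt{2JT}$.*

*Proof.* For each output $y$, the Gibbs variational inequality and (9) give
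$$\lambda E_P[L_TS]\le D(P_{X\mid y}\|P)+\tfrac12\lambda^2w(y)+C\lambda^3\sum_j\|\eta_j\|^2 .$$
Both $w(y)$ and the last sum average to $v(Y)$. By Lemma 2 and (8), the gain is at most
$$J/\lambda+(\lambda/2+C\lambda^2)(\sigma^2T+C\,EN)-\Delta\,EN.$$
For $\lambda$ at most a small constant $\lambda_0$, the coefficient of $EN$ is negative. If $2J\le\lambda_0^2\sigma^2T$, take $\lambda=\sqrt{2J/(\sigma^2T)}$. Otherwise take $\lambda=\lambda_0$, which gives the bound $CJ$. This proves the first claim.

For the lower bound, fix a large $n$ and run Algorithm 1 with
$$\alpha_i=\lambda L_{(i-1)n},\qquad \lambda^2=\frac{2J}{(1+1/n)ms_+}.$$
Since $\lambda\to0$, eventually $\lambda C_1n\le1/n$, and the lifts are positive. For $|x|\le1/2$ we have $(1+x)\log(1+x)\le x+x^2(1+|x|)/2$. Hence (15) and $\tilde EL_k=1$ give
$$I(X_1^T;Z_1^T)=\sum_i\tilde E\big[L_{(i-1)n}(1+\lambda\xi_i)\log(1+\lambda\xi_i)\big]\le\tfrac12m\lambda^2s_+(1+1/n)=J.$$
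The gain is at least $m\lambda s_-$. The ratio of this bound to $\sigma\sqrt{2JT}$ tends to $s_-/(\sigma\sqrt{(n+1)s_+})$. Now let $n\to\infty$. ∎

The next lemma is a standard truncation of the information density, in the spirit of [4].

**Lemma 6.** *Let $W$ be an online mechanism of length $n$, with gain $\gamma$ and mutual information $J$. For every $\delta>0$ and all large $m$,*
$$G_{mn}(m(J+\delta))\ge m(\gamma-\delta).$$

*Proof.* Let $q$ be the output law of $W$, and let $c\ge1$ bound $W/q$. Apply $W$ to successive blocks, and let $\Lambda_i$ be the product of the first $i$ ratios $W/q$. Once $\Lambda_i>e^{m(J+\delta/2)}$, draw all later blocks from $q$. With probability $1/m$, instead draw every block from $q$.

This mechanism is online. Its density with respect to $q^{\otimes m}$ lies in $[1/m,\,ce^{m(J+\delta/2)}]$, and so does the average of that density under $P$. The lift is the quotient of the two. Thus the mechanism is $m(J+\delta)$-SIP for large $m$.

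Without stopping, the pairs of input and output blocks form a stationary irreducible finite Markov chain on their support. The ergodic theorem gives $i^{-1}\log\Lambda_i\to J$ almost surely. As $J\ge0$, also $m^{-1}\max_{i\le m}\log\Lambda_i\to J$. The two modifications therefore occur with probability $o(1)$ and cost $o(m)$ in gain. ∎

**Lemma 7.** *If $m=\lfloor T/n\rfloor\ge1$, then $M_T(J)\le mM_n(J/m+\log|\mathcal X|)+Cn$.*

*Proof.* Let $O_i$ and $R_i$ be the $i$th input and output blocks of a feasible mechanism. The Markov property gives $I(O_i;O_1^{i-1})\le\log|\mathcal X|$. Thus
$$J\ge\sum_i\big[H(O_i\mid O_1^{i-1})-H(O_i\mid O_1^{i-1},Y_1^T)\big]\ge\sum_i\big[I(O_i;R_i)-\log|\mathcal X|\big].$$
Each induced channel $O_i\to R_i$ is online, because $X_{k+1}^T$ is independent of $(X_1^k,Y_1^k)$ given $X_k$. These channels have the same input law. Their average has the average gain, and its mutual information is at most $J/m+\log|\mathcal X|$. The leftover steps contribute at most $Cn$. ∎

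*Proof of Theorem 3.* Write $\iota=\iota(\epsilon)$. The hypothesis forces $T\to\infty$ and a nontrivial problem. It suffices to treat subsequences on which $\epsilon$ is bounded, or on which $\epsilon\to\infty$ and $\epsilon/T$ converges in $[0,\infty]$.

**Case 1: $\epsilon$ is bounded.** Lemma 5 forces $\sigma>0$ and gives $M_T(\iota)\sim\sigma\kappa(\epsilon)\sqrt T$. The ratio $\sinh(\epsilon)/\kappa(\epsilon)$ is bounded, so Theorem 1 gives the same asymptotic for $G_T(\epsilon)$.

In the remaining cases, $\iota\le\epsilon$ by (12) and $\iota/\epsilon\to1$. An $\epsilon$-SIP mechanism has mutual information at most $\epsilon$. By (16),
$$G_T(\epsilon)\le M_T(\epsilon)\le(\epsilon/\iota)M_T(\iota).$$
Only the lower bound remains.

**Case 2: $\epsilon\to\infty$, $\epsilon/T\to0$ and $\sigma>0$.** Fix $\epsilon'>0$. Run Algorithm 1 with budget $\epsilon'$ on each of $l=\lfloor\epsilon/\epsilon'\rfloor$ consecutive segments of length $\lfloor T/l\rfloor\to\infty$.

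Applying (14) from the last segment backwards shows that the product of the segment lifts has $P$-mean one. This product is therefore the overall lift, and it lies in $[e^{-\epsilon},e^\epsilon]$. By Theorem 1,
$$G_T(\epsilon)\ge(1-o(1))\,\sigma\kappa(\epsilon')\sqrt{lT}=(1-o(1))\frac{\kappa(\epsilon')}{\sqrt{2\epsilon'}}\,\sigma\sqrt{2\epsilon T}.$$
Compare with Lemma 5 and let $\epsilon'\to\infty$.

**Case 3: $\epsilon\to\infty$, $\epsilon/T\to0$ and $\sigma=0$.** Let $c_*$ be the supremum of $\gamma/J$ over online mechanisms of all lengths, with gain $\gamma$ and mutual information $J>0$. It is positive by nontriviality and finite by Lemma 5. Also $M_T(\iota)\le c_*\epsilon$.

Fix such a mechanism, of length $n$, and apply Lemma 6 with $m=\lfloor\epsilon/(J+\delta)\rfloor$. Eventually $mn\le T$, so
$$\liminf G_T(\epsilon)/\epsilon\ge(\gamma-\delta)/(J+\delta).$$
Let $\delta\to0$ and take the supremum to obtain $c_*$.

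**Case 4: $\epsilon/T\to R\in(0,\infty]$.** Put $R'=\min(R,\log|\mathcal X|)$ and $c=1+\log|\mathcal X|$. Fix $n$ with $nR'>2$. The function $M_n$ is constant beyond $n\log|\mathcal X|$, so Lemmas 7 and 6 give
$$\limsup\frac{M_T(\iota)}T\le\frac{M_n(nR'+c)}n,\qquad \liminf\frac{G_T(\epsilon)}T\ge\frac{M_n(nR'-2)}n .$$
Both right sides are positive by (7) and (16). Another use of (16) yields
$$\liminf\frac{G_T(\epsilon)}{M_T(\iota)}\ge\frac{nR'-2}{nR'+c}.$$
Let $n\to\infty$. ∎

## Appendix F: Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Condition (2) gives $L_j\ge e^{-\epsilon_j}L_{j-1}$. Both lifts have mean one, so
$$\tilde E|L_j-L_{j-1}|=2\tilde E(L_{j-1}-L_j)_+\le2\epsilon_j.$$
Since the $\eta_j$ are bounded, Lemma 2 bounds the gain by $C\epsilon$.

For the second claim, let $b_k$ be the law of $X_k$ given $y_1^k$, with $b_0=\mu$. Condition (2) gives $b_k\ge e^{-\epsilon_k}b_{k-1}K$, and hence $\|b_k-b_{k-1}K\|_1\le2\epsilon_k$. Now
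$$b_k-\mu=\sum_{j\le k}(b_j-b_{j-1}K)K^{k-j},$$
so (1) gives $\|b_k-\mu\|_1\le C\max_j\epsilon_j$. When this is small enough, the unique element of $\mathcal A$ minimizes the posterior expected distortion after every history. No release can then improve on that constant output. ∎

*Corollary 1.* A mechanism with lift in $[a,e^\epsilon a]$ is $\epsilon$-LDP. Algorithm 1 keeps $L_T$ in this interval for every input sequence. With $a=1/(1+(e^\epsilon-1)p)$, the constant in Appendix C is $(e^\epsilon-1)\psi(p)/(1+(e^\epsilon-1)p)$. Maximizing over $p$ gives the lower bound.

Conversely, under $\epsilon$-LDP the function $L(\cdot,y)$ takes values in $[a_y,e^\epsilon a_y]$, where $a_y=\min_xL(x,y)\in[e^{-\epsilon},1]$. If $a_y$ is an endpoint of this range, then $L(\cdot,y)\equiv1$. Thus (13) holds for every $y$, with $\kappa_{\rm LDP}(\epsilon)$ in place of $\kappa$ and $e^\epsilon-1$ in place of $b-a$. By (12), $\kappa_{\rm LDP}(\epsilon)^2\le2(e^\epsilon-1)$, and the rest of the converse is unchanged. ∎
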